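\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\un}{\mathrm{unadj}}
\newcommand{\cR}{\mathcal R}

\title{Covariate Adjustment for Many Tests\\ Using Subtrials with an Exact Null Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Covariate adjustment increases the power of a randomized trial, but it replaces the unadjusted analysis by one whose null distribution is different and usually known only approximately. We show that this replacement can be avoided. Under simple randomization, we construct a randomized rule that reads the participants' records once and excludes a vanishing fraction of them. Under the null hypothesis, the remaining participants are distributed \emph{exactly} as a fresh trial of that size, so every test applied to them keeps its own finite-sample Type I error. Under local alternatives, given a suitably convergent pilot fit and a nonsingular adjusted variance, they are asymptotically indistinguishable from a sample with a larger difference between arms. The standard unadjusted test then has the power of a test based on stable balancing weights, or semiparametrically efficient power if the fit is nonparametric. The rule applies to null hypotheses that have a bounded unbiased estimating function of finitely many participants. These include equality of the outcome distributions and prescribed values of the risk difference, relative risk, odds ratio, and Mann--Whitney estimand. Any allowance of exclusions that grows faster than $\sqrt n$ suffices. We show that $O(\sqrt n)$ exclusions do not suffice in general, and that a rule blind to outcomes cannot gain power while preserving the distribution under no effect.
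\end{abstract}

\section{Introduction}

We give a way to adjust for covariates in which the unadjusted analysis is left as it is, including its standard error and $p$-value. The covariates are used only to decide which participants enter that analysis.

Adjusting for prognostic baseline variables improves asymptotic precision without a correct outcome model \citep{tsiatis2008,lin2013}. Regulators encourage it, and ask that the adjusted analysis be valid under about the same assumptions as the unadjusted one \citep{fda2023}. \citet{irish2026} recently showed how much of the unadjusted analysis can be reused. A single vector of stable balancing weights \citep[SBWs;][]{zubizarreta2015}, passed to ordinary software, weakly improves the asymptotic precision of plug-in estimators for a broad class of Hadamard differentiable estimands. \citet{lou2026} develop a related approach through empirical likelihood.

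What weighting reuses is the point estimate. The software's own standard error must be replaced, for example by a bootstrap, and the replacement is justified asymptotically. Finite-sample properties of the unadjusted analysis, such as the level of Fisher's exact test or of a calibrated stopping boundary, do not carry over. The simulations of \citet{schnuerch2026} describe the resulting choice for binary outcomes: exact tests give up the gain from covariates, while adjusted tests need care in small samples. \citet{kelley2026} report undercoverage after regression adjustment even with hundreds of participants.

Two lines of work give finite-sample guarantees for particular procedures. Covariate-adjusted randomization tests are exact under the sharp null hypothesis \citep{rosenbaum2002}. Their guarantee becomes asymptotic if treatment helps some covariate groups and harms others \citep{zhao2021}, even when the two outcome distributions are equal and the unadjusted permutation test remains exact. Second, the mean of a bounded variable has confidence intervals that are conservative in finite samples and asymptotically efficient \citep{romano2000}, and these can be applied to adjusted scores for the average treatment effect. In both cases a new procedure takes the place of the analyst's own.

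We ask whether one can instead preserve the null distribution of the \emph{whole dataset} and still gain power. Doing so would preserve the error rates of all procedures at once, with no condition on the procedure. It may seem impossible, since an unadjusted statistic with an unchanged null distribution has an unchanged variance. Our construction keeps that variance and enlarges the signal. The contributions are the following.
\begin{enumerate}
\item For simple randomization and any null hypothesis with a bounded unbiased kernel, we select a subtrial whose null law is exactly that of an independent sample (Theorem~\ref{thm:exact}). Any learning algorithm may guide the selection. Decisions are made as complete records arrive, so the result includes sequential monitoring.
\item Under conditions on a pilot fit and the tuning, we identify the law of the subtrial under local alternatives, up to a vanishing total variation error (Theorem~\ref{thm:power}). Standard unadjusted tests acquire the power of their SBW or efficient counterparts (Corollary~\ref{cor:wald}).
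\item For the hypothesis of equal outcome distributions, one subtrial serves all tests. For outcomes with finitely many values and a nonparametric fit, unadjusted tests on it attain the local power envelope of all valid tests that use the covariates (Theorem~\ref{thm:all}).
\item We show that the $\sqrt n$ threshold for the number of exclusions is sharp, that the rule must look at outcomes, and that some unbiased estimating function must exist (Theorem~\ref{thm:need}).
\end{enumerate}

Subsampling has been used before to make standard software valid for nonstandard data \citep{hinkins1997,follmann2003,thams2023}. Our data already suit the software, and we subsample to gain power. The construction borrows several ideas. \citet{khmaladze2016} applies unitary transformations to empirical processes, and we carry out such a transformation on the sample itself. The selection resembles the insider of \citet{kyle1985}, whose trades leave the law of the observed order flow unchanged, and its exactness has the form of the output theorem of \citet{burke1956}. Our state update is an instance of posterior matching \citep{shayevitz2011}. Online thinning and walks that preserve a Gaussian law appear in discrepancy theory \citep{dwivedi2019,liu2022}. To our knowledge, the combination of an exactly preserved null law with efficient power is new.

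\section{Setup}

\subsection{Sample and hypotheses}\label{sec:setup}

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,A,Y)\sim P$. The covariate $X$ and outcome $Y$ take values in arbitrary measurable spaces. The treatment $A\in\{0,1\}$ is independent of $X$, with known probability $\pi=P(A=1)\in(0,1)$. Let $\mathcal M$ be the set of all such laws. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\varphi$, $\Phi$, and $z_{1-\alpha}$ for the standard normal density, distribution function, and quantile.

A \emph{kernel} for a null hypothesis $\mathcal H_0\subset\mathcal M$ is a bounded $\mathbb R^d$-valued function $u$ of the treatments and outcomes of $r$ participants such that
\begin{equation}\label{eq:kernel}
\E_P\,u(Z_1,\dots,Z_r)=0\qquad\text{for all }P\in\mathcal H_0 .
\end{equation}
Averaging over orderings, we take $u$ to be symmetric. Table~\ref{tab:kernels} lists examples. The survival ratio under independent right censoring is also covered when time is recorded on a finite grid. Each survival probability is then a finite product of ratios of observable probabilities, and clearing denominators gives \eqref{eq:kernel} with a kernel built from products of indicators.

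\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Null hypothesis} & $w(y,y')$\\
\midrule
Average treatment effect $=\psi_0$ (bounded $Y$) & $y-y'-\psi_0$\\
Relative risk $=\psi_0$ (bounded $Y$) & $y-\psi_0y'$\\
Odds ratio $=\psi_0$ (binary $Y$) & $y(1-y')-\psi_0y'(1-y)$\\
Mann--Whitney estimand $=\psi_0$ & $\one\{y>y'\}+\frac12\one\{y=y'\}-\psi_0$\\
Equal outcome distributions & $f(y)-f(y')$, for any bounded $\mathbb R^d$-valued $f$\\
\bottomrule
\end{tabular}
\caption{Hypotheses with a kernel obtained by symmetrizing $A_1(1-A_2)\,w(Y_1,Y_2)$.}
\label{tab:kernels}
\end{table}

For $P\in\mathcal H_0$, the linear part of the kernel is $\ell(z)=r\,\E_Pu(z,Z_2,\dots,Z_r)$. In the first four rows of Table~\ref{tab:kernels}, $\ell$ is a constant multiple of the influence function of the unadjusted plug-in estimator.

To describe adjustment, fix a closed linear subspace $\mathcal G\subset L^2(P_X)$ that contains the constants. Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto $\{(A-\pi)g(X):g\in\mathcal G\}$. Applying it to each coordinate, write $\Pi\ell=(A-\pi)g(X)$, and set
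\[
\ell^{\adj}=\ell-\Pi\ell,\qquad \Sigma_{\un}=\E_P[\ell\ell^\top],\qquad \Sigma_{\adj}=\E_P[\ell^{\adj}\ell^{\adj\top}].
\]
When $d=1$ we write $\sigma^2_{\un}$ and $\sigma^2_{\adj}$. If $\mathcal G$ consists of the affine functions of $X$, then $\ell^{\adj}$ is the corresponding multiple of the SBW influence function \citep{irish2026}. If $\mathcal G=L^2(P_X)$, it is that multiple of the efficient influence function \citep{zhang2008}.

\subsection{Illustration of the approach}

Suppose that $Y$ is binary and that we are testing equality of the two event rates. Let $B=\sigma_{\un}/\sigma_{\adj}$. The functions $\ell$ and $B\ell^{\adj}$ have the same norm, so they are exchanged by the reflection that negates their difference $\nu=\ell-B\ell^{\adj}$. We select a subtrial in which the sum of $\nu$ has approximately changed sign, while sums of functions uncorrelated with $\nu$ are approximately unchanged. The \emph{unadjusted} $z$-statistic of the subtrial is then close to the \emph{adjusted} $z$-statistic of the full trial. The difficulty is to do this without altering the null law at all, although the event rate and the relation between $X$ and $Y$ are unknown.

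Schematically, the analysis is
\begin{verbatim}
    keep = subtrial(X, A, Y)                 # Algorithm 1
    fisher.test(table(A[keep], Y[keep]))
\end{verbatim}
The reported $p$-value is valid in finite samples whenever the two marginal event rates agree. If adjustment removes $30\%$ of the variance, then $B\approx1.20$. A limiting power of $80\%$ at one-sided level $2.5\%$ then becomes $92\%$.

\section{Algorithm}

The first $n_0$ participants form a pilot sample, all of whom stay in the subtrial. From it we compute, by any method, a bounded function $\widehat g$ and a $d\times d$ matrix $\widehat B$. These estimate $g$ and
\begin{equation}\label{eq:B}
B=\Sigma_{\un}^{1/2}\Lambda^{-1/2}\Sigma_{\un}^{-1/2},\qquad\text{where }\Lambda=\Sigma_{\un}^{-1/2}\Sigma_{\adj}\Sigma_{\un}^{-1/2}.
\end{equation}
For $d=1$ this is again $\sigma_{\un}/\sigma_{\adj}$.

The other participants form $N$ consecutive blocks $O_1,\dots,O_N$ of size $b\ge r$, so that $n=n_0+bN$. Let $U(O)$ be $\sqrt b$ times the average of $u$ over the $r$-element subsets of a block $O$. The block score is
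\begin{equation}\label{eq:score}
v(O)=U(O)-\widehat B\Big\{U(O)-b^{-1/2}\sum_{i\in O}(A_i-\pi)\widehat g(X_i)\Big\}.
\end{equation}

The tuning parameters are an integer $1\le k<N$ and positive numbers $\eta,M,R$ with $\varepsilon:=\eta MR<1$. If $\sqrt b\,\{|I_d-\widehat B|\,\|u\|_\infty+|\widehat B|\,\|\widehat g\|_\infty\}$ exceeds $M$, we replace $v$ by the zero function. Thus $|v|\le M$ always. Under the null hypothesis, $v(O_j)$ has mean exactly zero given the pilot, however poor the pilot fit is.

The algorithm carries a state $G\in\mathbb R^d$. For $x\in\mathbb R^d$, put
\[
c(x)=x\,\one\{|x|\le R\},\qquad \kappa(x)=\big(1-e^{(|x|^2-R^2)/2}\big)_+ .
\]
For a vector $v\ne0$, let $t=v^\top x/|v|$ and define the update
\begin{equation}\label{eq:update}
T_v(x)=x+\Big[\Phi^{-1}\big\{\Phi(t)+\eta|v|\,\kappa(x)\varphi(t)\big\}-t\Big]\frac{v}{|v|},
\end{equation}
with $T_0(x)=x$. For small $\eta$ and typical $x$, this is approximately $x+\eta v$.

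\begin{algorithm}[t]
\caption{Selection of the subtrial}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $Z_1,\dots,Z_n$; kernel $u$; tuning parameters $n_0,b,k,\eta,M,R$.
\State \textbf{Initialize.} Retain the pilot, form the score \eqref{eq:score}, and draw $G\sim N(0,I_d)$.
\For{$j=1,\dots,N$}
\If{$k$ blocks have been excluded} retain $O_j$.
\ElsIf{$N-k$ blocks have been retained} exclude $O_j$.
\Else
\State \textbf{Select.} Retain $O_j$ with probability $(1-\varepsilon)\{1-\eta\,v(O_j)^\top c(G)\}$.
\State \textbf{Update.} If $O_j$ was retained, replace $G$ by $T_{v(O_j)}(G)$.
\EndIf
\EndFor
\State \textbf{Return} the set $S$ of retained participants, in enrollment order.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} excludes exactly $K=bk$ participants and retains $m=n-K$. We call $(Z_i)_{i\in S}$ the \emph{subtrial}. No record is altered or repeated, and no decision is revised later.

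\section{Theoretical properties of the subtrial}

\subsection{Finite-sample validity}

\begin{theorem}[Exact null distribution]\label{thm:exact}
Let $u$ be a kernel for $\mathcal H_0$. For every $P\in\mathcal H_0$, every pilot fitting method, and every choice of the tuning parameters above, the subtrial has law $P^m$ and is independent of the index set $S$.
\end{theorem}

Every function of the subtrial therefore has the null distribution it would have in a trial that enrolled $m$ participants. An exact test remains exact, and an approximate test has precisely its usual error. The same is true of a Bayesian decision rule or a group sequential boundary applied to the retained records as they accumulate.

Confidence sets follow by inversion. Run the algorithm with the kernel for each value $\psi_0$, and keep $\psi_0$ if it lies in the unadjusted interval computed from the resulting subtrial. Applying Theorem~\ref{thm:exact} at the true value shows that this set has exactly the coverage of the unadjusted interval at sample size $m$.

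The proof, in Appendix~\ref{app:exact}, shows that $G$ stays standard normal and independent of everything retained so far. Averaging the selection probability over $G$ shows that a retained block has the right law, and the update \eqref{eq:update} removes what that block reveals about $G$. An exclusion reveals nothing about $G$, because the score has mean zero. Only this last step uses the null hypothesis, and its failure under alternatives is the source of the gain in power.

\subsection{Large-sample power and efficiency}

Fix $P\in\mathcal H_0$, the kernel $u$, and the space $\mathcal G$, and let $n\to\infty$.

\begin{assumption}\label{ass:main}
(i) The function $g$ is bounded and $\Sigma_{\adj}$ is nonsingular.
(ii) The tuning satisfies $n_0=o(n)$, $b\to\infty$, $b=o(R^2)$, $R=O(\log n)$, $M=R$, $\eta=R/\sqrt N$, and $k=\lceil2\varepsilon N\rceil$.
(iii) Under $P$, we have $\|\widehat g\|_\infty=O_P(1)$ and $\|\widehat g-g\|_{L^2(P_X)}+|\widehat B-B|=o_P(1/R)$.
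\end{assumption}

The parameter $R$ may tend to infinity arbitrarily slowly, and $K=o(R^4\sqrt n)$. Hence any allowance of exclusions that grows faster than $\sqrt n$ can be met. For linear adjustment with bounded covariates that have a nonsingular covariance, the moments defining $g$ and $B$ are means of bounded kernels. Pilot $U$-statistics then satisfy (iii) when $R=o(\sqrt{n_0})$. For $\mathcal G=L^2(P_X)$, the function $g$ is automatically bounded, and any bounded consistent fit satisfies (iii) if $R$ grows slowly enough relative to its error.

Let $\nu=\ell-B\ell^{\adj}$. Let $\cR$ be the reflection of $L^2(P)$ that negates the span of the coordinates of $\nu$ and fixes its orthogonal complement. For a bounded function $s$ with $\E_Ps=0$, define
\[
dP_{n,s}=(1+s/\sqrt n)\,dP .
\]
This law belongs to $\mathcal M$ if and only if $\E_P[(A-\pi)s\mid X]=0$, in which case we call it a \emph{local alternative}. The size of its departure from \eqref{eq:kernel} is $\delta(s):=\lim_n\sqrt n\,\E_{P_{n,s}}u=\E_P[\ell s]$.

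\begin{theorem}[Amplification of the effect]\label{thm:power}
Suppose that Assumption~\ref{ass:main} holds. For every mean-zero $f\in L^2(P)$,
\begin{equation}\label{eq:reflect}
\frac1{\sqrt n}\sum_{i\in S}f(Z_i)=\frac1{\sqrt n}\sum_{i=1}^n(\cR f)(Z_i)+o_P(1).
\end{equation}
If the trial is drawn from a local alternative $P_{n,s}$, then the total variation distance between the law of the subtrial and $P_{n,\cR s}^m$ tends to zero. Moreover,
\[
\delta(\cR s)=B\,\delta(s).
\]
\end{theorem}

Because the approximation is in total variation, it holds uniformly over all procedures applied to the subtrial, with no differentiability or asymptotic normality required of them. For conventional tests it has the following consequence.

\begin{corollary}[Unadjusted tests attain adjusted power]\label{cor:wald}
Suppose that Assumption~\ref{ass:main} holds with $d=1$, and let $E$ be a half-line or a union of two half-lines. Consider a test that, under $P^m$, agrees with $\one\{m^{-1/2}\sum_{i\le m}\ell(Z_i)/\sigma_{\un}\in E\}$ with probability tending to one. When applied to the subtrial, it agrees with the adjusted test
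\[
\one\Big\{n^{-1/2}\sum_{i=1}^n\ell^{\adj}(Z_i)/\sigma_{\adj}\in E\Big\}
\]
with probability tending to one, under $P$ and under every local alternative. Its power against $P_{n,s}$ tends to the probability that a $N(\delta(s)/\sigma_{\adj},1)$ variable falls in $E$.
\end{corollary}

The condition holds for the usual Wald and score tests, and for Fisher's exact test of equal event rates. These tests thus have the local power of the SBW Wald test when $\mathcal G$ is affine, and of the efficient Wald test when $\mathcal G=L^2(P_X)$. The random numbers used by the algorithm affect their decisions with vanishing probability. Both results are proved in Appendix~\ref{app:power}.

\subsection{One subtrial for all tests of no effect}\label{sec:all}

Now let $\mathcal H_0$ state that $Y$ has the same distribution in both arms. This is the hypothesis under which unadjusted rank and permutation tests are exact. It allows treatment effects that cancel across covariate groups. We use the last kernel in Table~\ref{tab:kernels}, with bounded functions $f_1,\dots,f_d$ whose centered versions are linearly independent in $L^2(P_Y)$.

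Let $H$ be the space of mean-zero functions in $L^2(P_Y)$, and let $H_d$ be the span of the centered $f_j$. Define the isometry $J:H\to L^2(P)$ and the operator $\Gamma$ on $H$ by
\[
Jf=\frac{(A-\pi)f(Y)}{\sqrt{\pi(1-\pi)}},\qquad \Gamma=J^*(I-\Pi)J .
\]
For a unit vector $f$, the number $\langle f,\Gamma f\rangle$ is the fraction of variance left after adjusting the between-arm comparison of $f(Y)$. Under a local alternative, the difference between the two outcome distributions has density $h/\sqrt{n\pi(1-\pi)}$ with respect to $P_Y$, where $h=J^*s$. We call $h$ the \emph{effect}. By Theorem~\ref{thm:power}, the subtrial behaves as a sample with effect $h_d=J^*\cR s$.

A \emph{test with score $f$}, for a unit vector $f\in H$, is one that agrees under $P^m$ with $\one\{m^{-1/2}\sum_{i\le m}Jf(Z_i)>z_{1-\alpha}\}$ with probability tending to one. One-sided Wilcoxon and log-rank tests are standard examples.

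\begin{theorem}[Simultaneous adjustment]\label{thm:all}
Suppose that $\Gamma$ has a bounded inverse and that Assumption~\ref{ass:main} holds for each $d$ considered. Let $P_{n,s}$ be a local alternative with effect $h\neq0$.
\begin{enumerate}
\item[(a)] On the subtrial, every test with score $f$ has limiting power $\Phi(\langle f,h_d\rangle-z_{1-\alpha})$. If $H_d=H$, then $h_d=\Gamma^{-1/2}h$. If the spaces $H_d$ increase and have dense union, then $h_d\to\Gamma^{-1/2}h$ as $d\to\infty$.
\item[(b)] Suppose that $Y$ takes finitely many values, $H_d=H$, and $\mathcal G=L^2(P_X)$. No sequence of level-$\alpha$ tests of $\mathcal H_0$ based on the full data, including covariates, has limiting power above $\Phi(\|\Gamma^{-1/2}h\|_2-z_{1-\alpha})$. On the subtrial, the unadjusted test with score proportional to $\Gamma^{-1/2}h$ attains this bound.
\end{enumerate}
\end{theorem}

The subtrial depends on neither $f$ nor $h$. A test with score $f$ is designed for effects $h=\tau f$ with $\tau>0$. For those effects, Jensen's inequality for the spectral measure of $\Gamma$ gives
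\[
\tau\langle f,\Gamma^{-1/2}f\rangle\ \ge\ \frac{\tau}{\langle f,\Gamma f\rangle^{1/2}}\ \ge\ \tau .
\]
From left to right, these are the noncentralities on the subtrial (when $H_d=H$, or as $d\to\infty$), after conventional adjustment, and without adjustment. The first inequality is strict unless $f$ is an eigenfunction of $\Gamma$. The subtrial can improve on conventional adjustment here because equality of distributions is a smaller null hypothesis than equality of the means of $f(Y)$. Against effects not proportional to $f$, this shared subtrial can raise or lower the power of that particular test. The proof is in Appendix~\ref{app:all}.

\subsection{What any such rule requires}

A \emph{selection rule} is any possibly randomized procedure that returns an ordered list of $m=n-K$ distinct participants. Call it \emph{exact at $P$} if their treatments and outcomes are distributed as in $m$ independent draws from $P$. A rule that is exact at an alternative gives no unadjusted test any additional power there.

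\begin{theorem}[Necessity]\label{thm:need}\leavevmode
\begin{enumerate}
\item[(a)] Let $Y$ be binary, nondegenerate, and independent of $A$ under $P$. Take $\mathcal G=L^2(P_X)$ and suppose that $0<\sigma_{\adj}<\sigma_{\un}$. There is a local alternative against which, for every sequence of rules that are exact at $P$ and have $K=O(\sqrt n)$, the limit superior of the power of the one-sided two-proportion $z$-test on the selected participants is strictly below the bound in Theorem~\ref{thm:all}(b).
\item[(b)] If a rule uses only covariates and treatments, and is exact at every $P\in\mathcal M$ with equal outcome distributions, then it is exact at every $P\in\mathcal M$.
\item[(c)] If a rule is exact on $\mathcal H_0$ and not at some $P'\in\mathcal M$, then some bounded function of $Z_1,\dots,Z_n$ has mean zero throughout $\mathcal H_0$ and nonzero mean at $P'$.
\end{enumerate}
\end{theorem}

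Part (a) and Corollary~\ref{cor:wald} place the threshold for the number of exclusions at $\sqrt n$. Part (b) marks a difference from SBWs, which can be computed before outcomes are seen: selection that gains power with an unchanged null law cannot be blind in this way. Part (c) shows that a condition of the type \eqref{eq:kernel} cannot be dropped. The proof is in Appendix~\ref{app:need}.

\section{Discussion}

For the hypotheses considered here, the first-order gain from covariate adjustment is compatible with leaving the null distribution of every analysis unchanged. The rule uses outcomes and random numbers, so it must be fully prespecified, including its seed. The subtrial is meant for testing and for confidence sets obtained by inversion. By design it exaggerates departures from the null value, so a point estimate should come from the full trial, for example through SBWs.

Several questions remain open. Our tuning was chosen to keep the proofs short, and it would exclude too many participants at the sizes of most clinical trials. We have not run simulations, and our power results are local and asymptotic. The smallest number of exclusions needed for a given fraction of the gain is unknown. For a one-sided hypothesis, Theorem~\ref{thm:exact} covers the boundary and makes no claim about the interior, and the inverted confidence sets need not be intervals. Finally, we have not treated covariate-adaptive randomization, or interim analyses that use records whose follow-up is still incomplete.

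\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section*{\LARGE Appendices}

\section{Exactness of the selection}\label{app:exact}

In this appendix and the next, we condition on the pilot. The blocks are then independent with law $Q=P^b$, and $v$ is a fixed function with $|v|\le M$ and $\E_Qv=0$. Let $\gamma=N(0,I_d)$. For a block $O$, let $\widetilde O=O$ if it is retained and $\widetilde O=\dagger$ if it is excluded.

\begin{lemma}[Transport]\label{lem:transport}
For each vector $v$ with $|v|\le M$, the measure $\{1-\eta v^\top c(x)\}\gamma(dx)$ is a probability law, and $T_v$ maps it to $\gamma$.
\end{lemma}
\begin{proof}
Assume that $v\neq0$. Write $x=tv/|v|+x_\perp$, $\beta=\eta|v|$, and $a=(R^2-|x_\perp|^2)_+^{1/2}$. For fixed $x_\perp$, the density in $t$ is $\varphi(t)(1-\beta t\one\{|t|\le a\})$. It is positive because $\beta R\le\varepsilon<1$, and it integrates to one by symmetry. Hence $x_\perp$ keeps its Gaussian law. The conditional distribution function of $t$ is
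\[
\Phi(t)+\beta\{\varphi(t)-\varphi(a)\}_+=\Phi(t)+\beta\kappa(x)\varphi(t).
\]
The map $T_v$ fixes $x_\perp$ and applies to $t$ this distribution function followed by $\Phi^{-1}$. The new coordinate is therefore standard normal given $x_\perp$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $G\sim\gamma$ and $O\sim Q$ be independent. Apply the selection and update steps, and call the new state $G'$. Then $\widetilde O$ and $G'$ are independent, $G'\sim\gamma$, and $\widetilde O\sim\varepsilon\delta_\dagger+(1-\varepsilon)Q$.
\end{lemma}
\begin{proof}
The retention probability lies in $[(1-\varepsilon)^2,1-\varepsilon^2]$, so it is well defined. On the event of retention, the joint measure of $(O,G)$ is
\[
(1-\varepsilon)\,Q(do)\,\{1-\eta v(o)^\top c(x)\}\gamma(dx).
\]
By Lemma~\ref{lem:transport}, the joint measure of $(O,G')$ on this event is $(1-\varepsilon)Q\otimes\gamma$. On the event of exclusion, $G'=G$, and its measure is
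\[
\gamma(dx)\int\{\varepsilon+(1-\varepsilon)\eta v(o)^\top c(x)\}\,Q(do)=\varepsilon\gamma(dx),
\]
because $\E_Qv=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $G_j$ be the state after block $j$. We show by induction that $G_j\sim\gamma$ given $\widetilde O_1,\dots,\widetilde O_j$. This holds for $j=0$. If it holds for $j-1$, then $(G_{j-1},O_j)\sim\gamma\otimes Q$ given the earlier outputs. Lemma~\ref{lem:step} shows that the conditional law of $(\widetilde O_j,G_j)$ is
\[
\{\varepsilon_j\delta_\dagger+(1-\varepsilon_j)Q\}\otimes\gamma
\]
with $\varepsilon_j=\varepsilon$. In the two forced cases the same formula holds directly, with $\varepsilon_j=0$ or $1$. This completes the induction.

Each $\varepsilon_j$ depends only on the earlier pattern of exclusions. Multiplying the conditional laws shows that, given the entire pattern, the $N-k$ retained blocks are independent with law $Q$. The joint law of the pattern and the retained blocks does not depend on the pilot. Adding the pilot therefore gives $m$ independent draws from $P$, independent of $S$.
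\end{proof}

\section{The selection acts as a reflection}\label{app:reflect}

Consider the \emph{uncapped} run, in which the selection and update steps are applied to all $N$ blocks. Let $I_j$ indicate retention, and put $v_j=v(O_j)$. By the preceding induction, each $G_j$ has law $\gamma$, the $I_j$ are independent Bernoulli$(1-\varepsilon)$ variables, and the retained blocks are independent with law $Q$ given the $I_j$.

\begin{lemma}\label{lem:reflect}
Let $M=R\ge1$, $\eta=R/\sqrt N$, and $\varepsilon=\eta R^2\le1/8$. There is a constant $C_d$, depending only on $d$, such that
\begin{equation}\label{eq:flip}
\Big\|\frac1{\sqrt N}\sum_{j=1}^N(1+I_j)v_j\Big\|_2\le C_d\big(R^{-1}+R^4\sqrt\varepsilon\big).
\end{equation}
For every real mean-zero $F\in L^2(Q)$,
\begin{equation}\label{eq:fix}
\Big\|\frac1{\sqrt N}\sum_{j=1}^N(1-I_j)F(O_j)\Big\|_2\le\sqrt{2\varepsilon}\,\|F\|_2+R\,|\E_Q[Fv]| .
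\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by $G_0$ and all blocks and decisions through step $j$.

\medskip\noindent\textbf{Step 1: Expansion of the update.}
Fix $|t|\le R$, and let $q(y)=\Phi^{-1}\{\Phi(t)+y\varphi(t)\}$. Then $q(0)=t$ and
\[
q'=e^{(q^2-t^2)/2},\qquad q''=q\,(q')^2,\qquad q'''=(1+2q^2)(q')^3 .
\]
As long as $0\le q-t\le1/(4R)$, we have $q'\le e^{1/4+1/32}<2$. Both bounds therefore hold for $0\le y\le1/(8R)$. Taylor's theorem on this interval gives $q(y)=t+y+ty^2/2+O(R^2y^3)$, with an absolute constant. Taking $y=\eta|v|\kappa(x)\le\varepsilon/R$ yields
\begin{equation}\label{eq:taylor}
T_v(x)-x=\eta\kappa(x)v+\tfrac12\eta^2\kappa(x)^2\,vv^\top c(x)+O(\eta^3R^5).
\end{equation}
This also holds for $|x|>R$, where $\kappa(x)=0$ and $T_v(x)=x$.

\medskip\noindent\textbf{Step 2: A nearly telescoping sum.}
Write $\kappa=\kappa(G_{j-1})$ and $c=c(G_{j-1})$, and define
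\[
\Delta_j=(1+I_j)v_j-\frac2\eta(G_j-G_{j-1}).
\]
By \eqref{eq:taylor},
\begin{equation}\label{eq:Delta}
\Delta_j=(1-I_j)v_j+2(1-\kappa)I_jv_j-\eta\kappa^2I_jv_jv_j^\top c+O(\eta^2R^5).
\end{equation}
Let $\Omega=\E_Q[vv^\top]$, so that $|\Omega|\le R^2$. The selection probability and $\E_Qv=0$ give
\begin{align*}
\E[(1-I_j)v_j\mid\mathcal F_{j-1}]=-\E[I_jv_j\mid\mathcal F_{j-1}]&=(1-\varepsilon)\eta\,\Omega c,\\
\E[I_jv_jv_j^\top c\mid\mathcal F_{j-1}]&=(1-\varepsilon)\Omega c+O(\eta R^5).
\end{align*}
Since $1-2(1-\kappa)-\kappa^2=-(1-\kappa)^2$, it follows that
\begin{equation}\label{eq:drift}
\E[\Delta_j\mid\mathcal F_{j-1}]=-(1-\varepsilon)\eta(1-\kappa)^2\,\Omega c+O(\eta^2R^5).
\end{equation}

\medskip\noindent\textbf{Step 3: Bounds from stationarity.}
We have $\{1-\kappa(x)\}^2\le\{1-\kappa(x)\}^{1/2}\le e^{(|x|^2-R^2)/4}$. As $G_{j-1}\sim\gamma$,
\[
\zeta:=\big\|(1+|G_{j-1}|)(1-\kappa)\big\|_2\le C_de^{-R^2/8}.
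\]
By \eqref{eq:drift} and the triangle inequality, the sum of the conditional means of the $\Delta_j$, divided by $\sqrt N$, has $L^2$ norm at most
\[
C\sqrt N(\eta R^2\zeta+\eta^2R^5)=C(R^3\zeta+R^4\varepsilon).
\]
The probability of exclusion given $(\mathcal F_{j-1},O_j)$ is at most $2\varepsilon$. Hence \eqref{eq:Delta} gives $\E|\Delta_j|^2\le CR^2(\varepsilon+\zeta^2)$. Martingale differences are orthogonal, so the centered sum of the $\Delta_j$, divided by $\sqrt N$, has norm at most $CR(\sqrt\varepsilon+\zeta)$. Finally, the telescoping term satisfies
\[
\Big\|\frac2{\eta\sqrt N}(G_N-G_0)\Big\|_2\le\frac{4\sqrt d}{R}.
\]
Adding these three bounds and using $R^3e^{-R^2/8}\le C/R$ proves \eqref{eq:flip}.

\medskip\noindent\textbf{Step 4: Other directions.}
The variable $(1-I_j)F(O_j)$ has second moment at most $2\varepsilon\|F\|_2^2$. Its conditional mean is $(1-\varepsilon)\eta\,\E_Q[Fv]^\top c$, whose $L^2$ norm is at most $\eta|\E_Q[Fv]|$ because $G_{j-1}\sim\gamma$. Splitting the sum into its martingale and predictable parts proves \eqref{eq:fix}.
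\end{proof}

\section{Proofs of the main asymptotic results}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $W_n(f)=n^{-1/2}\sum_{i\le n}f(Z_i)$ and $V_n(f)=n^{-1/2}\sum_{i\in S}f(Z_i)$. Probabilities are computed under $P$ unless stated otherwise.

\medskip\noindent\textbf{Step 1: The reflection.}
Let $\xi=B\ell^{\adj}$, so that $\nu=\ell-\xi$. Since $\ell^{\adj}$ is a projection residual, $\E[\ell^{\adj}\ell^\top]=\Sigma_{\adj}$. By \eqref{eq:B},
\[
\E[\xi\xi^\top]=\Sigma_{\un},\qquad \E[\xi\ell^\top]=\Sigma_{\un}^{1/2}\Lambda^{1/2}\Sigma_{\un}^{1/2},
\]
and the second matrix is symmetric. Thus $\E[(\ell+\xi)\nu^\top]=0$. Writing $\ell=(\ell+\xi)/2+\nu/2$, we obtain
\begin{equation}\label{eq:Rell}
\cR\ell=B\ell^{\adj}.
\end{equation}
For a local alternative, $\Pi s=0$. As $\cR$ and $\Pi$ are self-adjoint, $\delta(\cR s)=B\,\E[\ell^{\adj}s]=B\,\delta(s)$.

\medskip\noindent\textbf{Step 2: The block score.}
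For a function $f$ of one participant, let $f_b(O)=b^{-1/2}\sum_{i\in O}f(Z_i)$. The H\'ajek projection and variance formula for $U$-statistics \citep[Section~12.1]{vaart1998} give $U=\ell_b+\rho$. Here $\rho$ has mean zero, is uncorrelated with every $f_b$, and satisfies $\E|\rho|^2=O(1/b)$.

Because $b=o(R^2)$, the score is replaced by zero only with vanishing probability. Outside that pilot event,
\[
v=\widehat\nu_b+(I_d-\widehat B)\rho,\qquad\text{where }\widehat\nu=\ell-\widehat B\{\ell-(A-\pi)\widehat g(X)\}.
\]
Assumption~\ref{ass:main}(iii) gives $\|\widehat\nu-\nu\|_{L^2(P)}=o_P(1/R)$. Consequently,
\begin{equation}\label{eq:close}
\|v-\nu_b\|_{L^2(Q)}=o_P(1),\qquad \E_Q[f_bv]=\E_P[f\nu]+o_P(1/R)
\end{equation}
for each fixed mean-zero $f\in L^2(P)$.

\medskip\noindent\textbf{Step 3: Proof of \eqref{eq:reflect}.}
Assumption~\ref{ass:main}(ii) implies that $R\to\infty$, $R^4\sqrt\varepsilon\to0$, $\varepsilon N\to\infty$, and $bN/n\to1$. Run the algorithm and its uncapped version with the same random numbers. The latter excludes a Binomial$(N,\varepsilon)$ number of blocks, which is less than $k$ with probability tending to one. On this event, the algorithm retains precisely the first $N-k$ blocks retained by the uncapped run.

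At most $k=o(N)$ retained blocks are left over, and they are independent with law $Q$ given the pattern of exclusions. The pilot has size $o(n)$. Thus, for mean-zero $f\in L^2(P)$,
\begin{equation}\label{eq:blocks}
W_n(f)=\frac1{\sqrt N}\sum_{j=1}^Nf_b(O_j)+o_P(1),\qquad
V_n(f)=\frac1{\sqrt N}\sum_{j=1}^NI_jf_b(O_j)+o_P(1).
\end{equation}

By \eqref{eq:flip}, $N^{-1/2}\sum_j(1+I_j)v_j=o_P(1)$. Given the pilot, the sum of $v-\nu_b$ over all blocks has second moment $N\|v-\nu_b\|^2_{L^2(Q)}$. The same bound applies to the sum over retained blocks, since they too are independent with law $Q$. Equations \eqref{eq:close} and \eqref{eq:blocks} now give $V_n(\nu)=-W_n(\nu)+o_P(1)$.

If instead $\E_P[f\nu]=0$, then \eqref{eq:fix}, \eqref{eq:close}, and \eqref{eq:blocks} give $V_n(f)=W_n(f)+o_P(1)$. Every mean-zero $f$ is the sum of such a function and a linear combination of the coordinates of $\nu$. This proves \eqref{eq:reflect}.

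\medskip\noindent\textbf{Step 4: Change of measure.}
The function $\nu$ is bounded with mean zero, and hence so is $\cR s$. Put
\[
L_n=\prod_{i=1}^n\Big\{1+\frac{s(Z_i)}{\sqrt n}\Big\},\qquad
L_n'=\prod_{i\in S}\Big\{1+\frac{\cR s(Z_i)}{\sqrt n}\Big\}.
\]
By Theorem~\ref{thm:exact}, each product is over an independent sample from $P$. Since $\|\cR s\|_2=\|s\|_2$ and $m/n\to1$, expanding the logarithms gives
\[
\log L_n=W_n(s)-\tfrac12\|s\|_2^2+o_P(1),\qquad
\log L_n'=V_n(\cR s)-\tfrac12\|s\|_2^2+o_P(1).
\]
Equation \eqref{eq:reflect} and $\cR^2=I$ show that $L_n-L_n'=o_P(1)$. Both variables have second moment at most $\exp(\|s\|_2^2)$, so $\E|L_n-L_n'|\to0$.

Let $D$ be any event defined in terms of the subtrial. Its probability when the trial is drawn from $P_{n,s}$ is $\E[L_n\one_D]$. Its probability under $P^m_{n,\cR s}$ is $\E[L_n'\one_D]$, again by Theorem~\ref{thm:exact}. The difference is at most $\E|L_n-L_n'|$, uniformly in $D$.
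\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
By Theorem~\ref{thm:exact}, the assumed agreement holds on the subtrial under $P$. Equations \eqref{eq:reflect} and \eqref{eq:Rell} give
\[
V_n(\ell)/\sigma_{\un}=W_n(\ell^{\adj})/\sigma_{\adj}+o_P(1).
\]
The right side has a continuous limiting law and $m/n\to1$, so the two tests agree with probability tending to one. This remains true under $P_{n,s}$, because $\E L_n^2$ is bounded. Under $P_{n,s}$, the central limit theorem gives $W_n(\ell^{\adj})\rightsquigarrow N(\delta(s),\sigma^2_{\adj})$.
\end{proof}

\section{Proof of simultaneous adjustment}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Under $P^m_{n,\cR s}$, the statistic $m^{-1/2}\sum_iJf(Z_i)$ is asymptotically normal with variance one and mean $\langle Jf,\cR s\rangle=\langle f,h_d\rangle$. Contiguity and Theorem~\ref{thm:power} give the stated power.

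To compute $h_d$, let $E_d$ be the projection of $H$ onto $H_d$, and let $\Gamma_d$ be the restriction of $E_d\Gamma$ to $H_d$. For this kernel, the $j$th coordinate of $\ell$ is $(A-\pi)\{f_j(Y)-\E f_j(Y)\}$. The coordinates of $\Sigma_{\un}^{-1/2}\ell$ are therefore the images under $J$ of an orthonormal basis of $H_d$, and $\Lambda$ is the matrix of $\Gamma_d$ in that basis. Equation \eqref{eq:Rell} becomes
\[
\cR Jf=(I-\Pi)J\Gamma_d^{-1/2}f,\qquad f\in H_d .
\]
Put $p=\Gamma_d^{-1/2}E_dh$ and $s_0=s-\cR Jp$. Using $\Pi s=0$, we find for every $f\in H_d$ that
\[
\langle s_0,Jf\rangle=\langle h,f\rangle-\langle\Gamma_d^{1/2}p,f\rangle=0,\qquad
\langle s_0,\cR Jf\rangle=\langle h,\Gamma_d^{-1/2}f\rangle-\langle p,f\rangle=0 .
\]
Thus $s_0$ is orthogonal to $\nu=\ell-\cR\ell$, and so $\cR s=s_0+Jp$. Applying $J^*$ gives
\begin{equation}\label{eq:hd}
h_d=\Gamma_d^{-1/2}E_dh+h-\Gamma\,\Gamma_d^{-1}E_dh .
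\end{equation}
If $H_d=H$, this equals $\Gamma^{-1/2}h$.

If the $H_d$ increase and have dense union, the operators $E_d\Gamma E_d+(I-E_d)$ converge strongly to $\Gamma$. Their spectra lie in a fixed compact subinterval of $(0,1]$. Uniform polynomial approximation shows that their inverses and inverse square roots also converge strongly. Then \eqref{eq:hd} gives $h_d\to\Gamma^{-1/2}h$.

(b) The function $s_0$ is bounded and has mean zero. Since $\Pi s_0=0$ and $\mathcal G=L^2(P_X)$, we have $\E[(A-\pi)s_0\mid X]=0$. In particular $s_0$ is orthogonal to $A-\pi$. It is also orthogonal to $JH$, so $\E[(A-\pi)s_0\mid Y]=0$. Hence $P_{n,s_0}\in\mathcal H_0$.

Under $P^n_{n,s_0}$, the log likelihood ratio of $P^n_{n,s}$ to $P^n_{n,s_0}$ converges in law to $N(-\omega^2/2,\omega^2)$, where $\omega=\|s-s_0\|_2=\|\Gamma^{-1/2}h\|_2$. The Neyman--Pearson lemma bounds the limiting power of any level-$\alpha$ test by $\Phi(\omega-z_{1-\alpha})$. Part (a), with $f=\Gamma^{-1/2}h/\omega$, shows that the bound is attained.
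\end{proof}

\section{Proof of necessity}\label{app:need}

\begin{proof}[Proof of Theorem~\ref{thm:need}]
(a) Use the kernel with $w(y,y')=y-y'$. Let $s=\ell^{\adj}/\sigma_{\adj}$ and $z=z_{1-\alpha}$. Then $P_{n,s}$ is a local alternative, and the bound in Theorem~\ref{thm:all}(b) is $\Phi(1-z)$. This is the limiting power of $\chi_n^*=\one\{W_n(s)>z\}$.

Let $\chi_n$ be the $z$-test on the selected participants. Its statistic is $\sqrt m$ times a smooth function of the four cell frequencies, and this function vanishes at $P$. Excluding $O(\sqrt n)$ participants changes the frequencies by $O(n^{-1/2})$. There is therefore a constant $C$ such that the statistic is at least $W_n(\ell)/\sigma_{\un}-C$ with probability tending to one.

Under $P$, the pair $(W_n(\ell)/\sigma_{\un},W_n(s))$ has a bivariate normal limit with correlation $\sigma_{\adj}/\sigma_{\un}<1$. It follows that the event $D_n=\{\chi_n=1,\ W_n(s)<z-1\}$ has probability bounded away from zero for large $n$.

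By exactness, $\chi_n$ has null rejection probability tending to $\alpha$, as does $\chi_n^*$. The likelihood ratio $L_n$ differs from $e^{W_n(s)-1/2}$ by a term that vanishes in $L^1$. Hence the power of $\chi_n^*$ exceeds that of $\chi_n$ by
\[
\E_P\big[(\chi_n^*-\chi_n)(e^{W_n(s)-1/2}-e^{z-1/2})\big]+o(1).
\]
The integrand is nonnegative, and on $D_n$ it is at least $e^{z-1/2}(1-e^{-1})$. This proves (a).

(b) Fix $P\in\mathcal M$, and let $P_a^Y$ be its outcome law in arm $a$. Define $P'$ to have the same law of $(X,A)$ and the conditional outcome law
\[
\tfrac12P(\,\cdot\mid X=x,A=a)+\tfrac12P^Y_{1-a}.
\]
Under $P'$, both arms have outcome law $(P_0^Y+P_1^Y)/2$, so the rule is exact at $P'$.

Let $i_1,\dots,i_m$ be the selected indices. Fix $a_1,\dots,a_m\in\{0,1\}$ and bounded functions $t_1,\dots,t_m$ of the outcome. Let $D$ be the event that $A_{i_j}=a_j$ for all $j$, and put
\[
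\mu_j=\E_P[t_j(Y)\mid A=a_j],\qquad e_j(x)=\E_P[t_j(Y)\mid X=x,A=a_j]-\mu_j .
\]
Under $P'$, the variable $t_j(Y)-\E_{P'}t_j(Y)$ has conditional mean $e_j(x)/2$ given $X=x$ and $A=a_j$. Because the rule ignores outcomes, the outcomes are independent, with their original conditional laws, given all covariates, treatments, and selected indices. Exactness at $P'$ therefore gives
\[
\Pr(D)=\prod_{j=1}^m\pi^{a_j}(1-\pi)^{1-a_j},\qquad
\E\Big[\one_D\prod_{j\in\mathcal J}e_j(X_{i_j})\Big]=0
\]
for every nonempty $\mathcal J\subset\{1,\dots,m\}$. These identities do not involve outcomes, so they also hold under $P$. Expanding the product,
\[
\E_P\Big[\one_D\prod_{j=1}^mt_j(Y_{i_j})\Big]
=\E_P\Big[\one_D\prod_{j=1}^m\{\mu_j+e_j(X_{i_j})\}\Big]
=\Pr(D)\prod_{j=1}^m\mu_j .
\]
Thus the rule is exact at $P$.

(c) Choose an event, defined in terms of the treatments and outcomes of $m$ participants, on which exactness fails at $P'$. Take the conditional probability, given the data, that the selected participants satisfy it. Subtract the indicator that the first $m$ participants satisfy it. The resulting function is bounded, has mean zero wherever the rule is exact, and has nonzero mean at $P'$.
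\end{proof}

\end{document}
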